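# Drifting value errors force more than √d rounds in zeroth-order convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of an $M$-Lipschitz convex function on a set of diameter $D$ in $\mathbb R^d$, using $T$ pairs of function values requested in $N$ sequential rounds. Each value has an error of size at most $\Delta$, and the error function may change between rounds. Large errors are known to make accuracy $\varepsilon$ unattainable. We prove a lower bound on $N$ for errors below that threshold. With $\alpha=\varepsilon/(MD)$ and $n=d/\log(18dT)$, every randomized method on the Euclidean ball needs

$$
N\ \ge\ c\min\left\{\frac1{\alpha^{2}},\ \frac{n^{1/3}}{\alpha^{2/3}},\ n^{2/3},\ n\sqrt{\frac{\Delta}{\varepsilon\log n}}\right\}.
$$

For polynomial $T$, this reaches $\widetilde\Omega(d^{4/7})$ on problems that remain solvable, while published lower bounds stop at $\sqrt d$. Relative errors of order $(\log n)/n$ remove the last term and give $\widetilde\Omega(d^{2/3})$. A Gaussian smoothing method attains the second term and tolerates errors up to a constant fraction of the impossibility threshold. This determines the optimal number of rounds, up to universal constants, in a polynomial range of accuracies. The hard instances combine Nemirovski's function with a support function built in the Haar basis. We obtain no improvement for errors that never change.

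## 1 Introduction

We consider the problem

$$
\min_{x\in Q}f(x),\qquad f(x)=\mathbb E_\xi F(x,\xi), \tag{1}
$$

for a convex $M$-Lipschitz function $f$ and a compact convex set $Q\subset\mathbb R^d$ of diameter at most $D$. A method receives two inexact values of each sampled function and submits its requests in batches. Its performance is described by the number $N$ of batches, or rounds, the total number $T$ of pairs, and the size $\Delta$ of the errors it can withstand. For a target accuracy $\varepsilon$, we write throughout

$$
\alpha=\frac{\varepsilon}{MD},\qquad n=\frac{d}{\log(18dT)} .
$$

Dorn et al. (2026) combine randomized smoothing (Duchi et al., 2012) with acceleration, following Gasnikov et al. (2022). With polynomially many pairs, their adaptive method has the guarantee

$$
N=O\!\left(d^{1/4}/\alpha\right)\qquad\text{whenever}\qquad \Delta\le c\,\varepsilon\alpha/\sqrt d . \tag{2}
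$$

Using the hiding argument of Risteski and Li (2016), they also prove that accuracy $\varepsilon$ is unattainable once

$$
\Delta\ \ge\ C\varepsilon\left(\alpha/\sqrt n+1/n\right). \tag{3}
$$

The two error levels agree up to logarithms when $\alpha\ge n^{-1/2}$. Belloni et al. (2015) and Pasechnyuk-Vilensky et al. (2023) study related thresholds. A bound such as (3) decides whether a problem can be solved, but says nothing about $N$ below the threshold. Dorn et al. leave joint optimality in rounds, evaluations and errors open.

High-dimensional lower bounds on rounds have been developed for exact oracles. With polynomially many queries, $\Omega(\alpha^{-2})$ rounds are necessary as long as this number is below about $d^{1/3}$ (Nemirovski, 1994; Balkanski and Singer, 2018). Diakonikolas and Guzmán (2019) treat other geometries. Bubeck et al. (2019) extend the Euclidean range to about $\sqrt d$ by adding a *wall*, a term that dominates the objective at queries with a large unexplored component. They also give a method with $\widetilde O(d^{1/3}\alpha^{-2/3})$ rounds and conjecture that it is optimal. This order is sometimes quoted as a lower bound (for example, by Abronin et al., 2026), but we know of no published proof beyond $\sqrt d$ rounds. Duchi et al. (2018) and Loginov et al. (2026) bound the number of rounds in a different regime, with fixed dimension and growing batches.

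The error in (2) is a single function of the query point. However, the analysis bounds its effect one batch at a time, so it also allows a different error function in each round. We call such errors *drifting*. They arise when a simulator's discretization or an instrument's calibration changes between batches. This suggests a question: *How many rounds are needed when the errors drift but are too small to prevent optimization?*

**Results and contributions.** We prove three statements.

1. **Rounds below the error threshold.** Theorem 3.1 gives the bound in the abstract. For polynomial $T$, it exceeds $\sqrt d$ by a polynomial factor whenever $\alpha$ is polynomially below $d^{-1/4}$ and $\Delta/\varepsilon$ is polynomially above $1/d$. The samples are deterministic, and all errors are chosen before the run. The errors may also stay constant for polynomially many rounds at a time.
2. **A matching method.** Algorithm 1 uses $O(n^{1/3}\alpha^{-2/3})$ rounds and tolerates $\Delta\le c\,\varepsilon\alpha/\sqrt n$ (Theorem 4.2). It adapts known acceleration techniques to erroneous values.
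3. **Joint optimality.** The optimal number of rounds is $\Theta(n^{1/3}\alpha^{-2/3})$ on an interval of error levels that ends within a constant factor of (3) (Corollary 5.1). Up to logarithms, this covers $d^{-5/14}\le\alpha\le d^{-1/4}$. With relative errors, the same order is optimal for $d^{-1/2}\le\alpha\le d^{-1/4}$.

Table 1 places these results beside the earlier ones.

*Table 1. Rounds needed for accuracy $\varepsilon$ with polynomially many queries. Constants and logarithms are omitted, and $d^{-1/2}\le\alpha\le d^{-1/4}$.*

| Result | Oracle | Rounds |
|---|---|---|
| Bubeck et al. (2019) | Exact values and gradients | At least $\sqrt d$, at most $d^{1/3}\alpha^{-2/3}$ |
| Dorn et al. (2026) | Values, $\Delta\le\varepsilon\alpha/\sqrt d$ | At most $d^{1/4}/\alpha$ |
| Theorem 3.1 | Values, drifting error $\Delta$ | At least $\min\{d^{1/3}\alpha^{-2/3},\,d\sqrt{\Delta/\varepsilon}\}$ |
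| Theorem 3.1 | Values, drifting relative error $1/d$ | At least $d^{1/3}\alpha^{-2/3}$ |
| Theorem 4.2 | Values, drifting error $\varepsilon\alpha/\sqrt d$ plus relative error $\alpha/\sqrt d$ | At most $d^{1/3}\alpha^{-2/3}$ |

**Organization.** Section 2 defines the model. Section 3 constructs the hard instances, and Section 4 describes the method. Section 5 combines the two bounds and lists what remains open. Proofs are collected in Appendices A–C.

## 2 Problem and oracle model

Let $\mathbb B$ be the closed Euclidean unit ball, let $\Pi_Q$ be projection onto $Q$, and put $f^\star=\min_Qf$. The letters $c,C$ denote positive universal constants.

**Assumption 2.1 (Objective and samples).** The function $f$ is convex and $M$-Lipschitz on $\mathbb R^d$. For some $M_2\ge M$ and all $x,y\in\mathbb R^d$,

$$
\mathbb E_\xi\,[F(x,\xi)-F(y,\xi)]^2\le M_2^2\|x-y\|^2 .
$$

In round $t=1,\dots,N$, a method uses its earlier answers and private randomness to choose a list of pairs of points in $\mathbb R^d$. For each pair, the oracle draws an independent $\xi$ and returns $F(z,\xi)+\delta_t(z)$ at both points $z$. After at most $T$ pairs in total, the method outputs $\widehat x\in Q$.

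**Assumption 2.2 (Drifting errors).** The Borel functions $\delta_1,\dots,\delta_N$ are fixed before the run and satisfy

$$
|\delta_t(z)|\le\Delta+\kappa\,|f(z)-f^\star|\qquad(z\in\mathbb R^d). \tag{4}
$$

For a given integer $h\ge1$, the function $\delta_t$ depends on $t$ only through $\lceil t/h\rceil$.

Thus $\Delta$ bounds the absolute error, $\kappa$ bounds the relative error, and the error function changes at most once every $h$ rounds. The errors of Dorn et al. (2026) have $\kappa=0$ and $h\ge N$. Our lower bound also applies to stronger adversaries that choose each error after seeing the query.

A method is *$\varepsilon$-accurate* if $\mathbb Ef(\widehat x)-f^\star\le\varepsilon$ on every instance satisfying these assumptions. It knows $Q$ and all the parameters, and its computation is unrestricted.

## 3 A lower bound on sequential rounds

**Theorem 3.1 (Rounds under drifting errors).** *Let $Q=(D/2)\mathbb B$, $n\ge2$ and $H=h+\log n$. Every $\varepsilon$-accurate method with $N\ge1$ rounds and $T$ pairs satisfies*

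$$
N\ \ge\ c\min\left\{\frac1{\alpha^{2}},\ \frac{n^{1/3}}{\alpha^{2/3}},\ n^{2/3},\ n\sqrt{\frac{\Delta}{\varepsilon H}}\right\}. \tag{5}
$$

*If $\kappa\ge640H/n$, the last term can be omitted. Both statements hold already for deterministic samples $F(\cdot,\xi)=f$.*

The theorem is proved in Appendix A.3. The rest of this section gives the construction.

### 3.1 A chain with two walls

Rescale so that $M=1$ and $Q=\mathbb B$, which gives $\varepsilon=2\alpha$. Put $\tau=8/\sqrt n$, and let $k=2^p\ge2$ be a power of two satisfying

$$
16\varepsilon^2k\le1,\qquad 256\,\varepsilon\tau k^{3/2}\le1,\qquad 32\,\tau^2k^{3/2}\le1. \tag{6}
$$

The last inequality implies $k\le d/2$ and $9k\tau^2\le1$.

For a dyadic interval $I\subset\{1,\dots,k\}$, let $e_I=\mathbf 1_I/\sqrt{|I|}\in\mathbb R^k$. If $I$ has halves $I^-$ and $I^+$, let $\psi_I=(e_{I^-}-e_{I^+})/\sqrt2$. These vectors $\psi_I$, together with $e_{\{1,\dots,k\}}$, form the orthonormal Haar basis. Define two boxes,

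$$
\mathcal A_1=\{a\in\mathbb R^k:|\langle a,\psi\rangle|\le\tau\text{ for every Haar basis vector }\psi\},\qquad
\mathcal A_2=[-3\tau,3\tau]^k .
$$

We have $e_{I^\pm}=(e_I\mp\psi_I)/\sqrt2$ and $(3+1)/\sqrt2<3$. Induction from the longest interval therefore gives

$$
|\langle a,e_I\rangle|\le3\tau\qquad\text{for }a\in\mathcal A_1\text{ and every dyadic }I. \tag{7}
$$

In particular, $\mathcal A_1\subset\mathcal A_2$. Both boxes lie in the unit ball of $\mathbb R^k$.

An instance is indexed by orthonormal vectors $u_1,\dots,u_k\in\mathbb R^d$. Write

$$
w(x)=(\langle u_l,x\rangle)_{l\le k},\qquad \varrho_j(x)=\operatorname{dist}\bigl(x,\operatorname{span}\{u_1,\dots,u_j\}\bigr).
$$

For $\nu\in\{1,2\}$, define

$$
\omega_\nu(w,\varrho)=\max_{a\in\mathcal A_\nu}\Bigl\{\langle a,w\rangle+\varrho\sqrt{1-\|a\|^2}\Bigr\},\qquad
W_\nu(x)=\omega_\nu\bigl(w(x),\varrho_k(x)\bigr).
$$

The function $W_\nu$ is the support function of $\{g\in\mathbb B:w(g)\in\mathcal A_\nu\}$, so it is convex and $1$-Lipschitz. The objective is

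$$
f(x)=\max\Bigl\{\eta\max_{l\le k}\,[w_l(x)-lb],\ \ s\,[W_1(x)-\gamma],\ \ s\,[2W_2(x)-\gamma-\Gamma]\Bigr\}, \tag{8}
$$

with parameters

$$
\eta=4\varepsilon\sqrt k,\quad b=\frac1{8k^{3/2}},\quad \gamma=\frac b{2\tau},\quad s=\frac{8\varepsilon}\gamma=128\,\varepsilon\tau k^{3/2},\quad \Gamma=6\tau\sqrt k. \tag{9}
$$

By (6), $\eta\le1$ and $2s\le1$. Hence $f$ is convex and $1$-Lipschitz on $\mathbb R^d$.

The first term in (8) is the chain of Nemirovski (1994), which reveals one vector $u_l$ per round. The function $W_2$ is a version of the wall of Bubeck et al. (2019). The new term is the Haar wall $W_1$.

To protect the chain, a wall must be active at distance of order $\gamma$ from the explored subspace. It must also stay below $\gamma$ at the point

$$
x^\circ=-k^{-1/2}(u_1+\dots+u_k),
$$

where the chain is small. This point has $k$ nonzero coordinates but only one nonzero Haar coefficient. Therefore $W_2(x^\circ)=3\tau\sqrt k$ and $W_1(x^\circ)=\tau$. With $W_2$ alone we would need $k\lesssim\sqrt n$, whereas $W_1$ permits $k\lesssim n^{2/3}$.

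Unlike $W_2$, the Haar wall leaks information, because some Haar vectors mix revealed and unrevealed directions. At any stage, the mixing involves at most $p$ unrevealed directions, and the errors can conceal its effect. The leak grows with the distance from the explored subspace. The third term of (8) takes over beyond distance $\Gamma$ and keeps the required absolute error bounded.

### 3.2 What one round reveals

For $0\le i<k$, let $w^{[i]}$ be $w$ with all coordinates after the $i$th set to zero, and put

$$
W^{[i]}_\nu(x)=\omega_\nu\bigl(w^{[i]}(x),\varrho_i(x)\bigr).
$$

Define $f^{[i]}$ by (8), with $W_\nu$ replaced by $W_\nu^{[i]}$ and the chain restricted to $l\le i+1$. This function depends only on $u_1,\dots,u_{i+1}$.

We use two notions of a query that has not found the later directions:

- A point $x$ is *$i$-flat* if $|w_l(x)|\le\tau\varrho_i(x)/4$ for all $l>i$.
- A point $x$ is *$j$-typical* if $|\langle w(x),e_I\rangle|\le\tau\varrho_j(x)/4$ for all dyadic $I\subset\{j+1,\dots,k\}$.

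Every $j$-typical point is $j$-flat.

**Lemma 3.2 (Truncating the walls).** *Let $0\le i\le j<k$, and put $\mu=p+j-i$. If $x$ is $i$-flat and $j$-typical, then*

$$
W_2(x)=W_2^{[i]}(x),\qquad |W_1(x)-W_1^{[i]}(x)|\le\mu\tau^2\varrho_i(x).
$$

**Lemma 3.3 (Truncating the objective).** *Under the same hypotheses, $f(x)-f^\star\ge3\varepsilon$ and*

$$
|f(x)-f^{[i]}(x)|\le\mu\tau^2\min\bigl\{s\Gamma,\ 5\,[f(x)-f^\star]\bigr\}. \tag{10}
$$

Appendices A.1 and A.2 prove these lemmas. When $h=1$, only the case $i=j$ is needed: the oracle answers round $j+1$ with $f^{[j]}$. The case $i<j$ allows one error function to serve several consecutive rounds.

## 4 Acceleration with erroneous values

The method minimizes a Gaussian smoothing of $f$ over a small ball in each round. This follows Bubeck et al. (2019) and Carmon et al. (2020), who build on Monteiro and Svaiter (2013). We also use Gaussian reweighting, as in Carmon et al. (2023), and the momentum damping of Carmon et al. (2022). The point to verify is that value errors at the level (3), up to a constant, do not spoil acceleration.

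Rescale so that $M=D=1$, which gives $\varepsilon=\alpha$. Fix a parameter $q\in[1,d]$ that trades evaluations for rounds. The method runs in phases, and each phase halves a bound $E$ on the objective gap. A phase uses

$$
\sigma=\frac{E}{16\sqrt d},\qquad r=\sigma\sqrt q,\qquad \theta=r^{2/3},\qquad \zeta=\frac{Er}{64}. \tag{11}
$$

For $Z\sim\mathcal N(0,I_d)$, put $f_\sigma(x)=\mathbb Ef(x+\sigma Z)$. This function is convex and $1$-Lipschitz, and $f\le f_\sigma\le f+E/16$. In the original units, our conditions on the accuracy and the errors are

$$
\sqrt{q/d}\le\alpha\le1,\qquad \Delta\le c\,\varepsilon\alpha\sqrt{q/d},\qquad \kappa\le c\,\alpha\sqrt{q/d}. \tag{12}
$$

**Lemma 4.1 (A local model from one round).** *Assume (12) with $c$ sufficiently small. Let $\varepsilon/2<E\le1$ and $\pi\in(0,1)$, and let $y\in Q$ satisfy $f(y)-f^\star\le6E$. One round with at most*

$$
Ce^{4q}M_2^2d^2\bigl[d\log(2d)+\log(1/\pi)\bigr]
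$$

*pairs produces a convex $1$-Lipschitz function $\varphi$ such that, with probability at least $1-\pi$,*

$$
|\varphi(x)-[f_\sigma(x)-f(y)]|\le\zeta\qquad\text{for all }x\in y+2r\mathbb B. \tag{13}
$$

Appendix B.1 constructs $\varphi$. Let $z$ minimize $\varphi$ over $Q\cap(y+r\mathbb B)$. Since $y\in Q$ is interior to the ball, the optimality conditions give a nonnegative multiple $g$ of $y-z$ with

$$
\langle g,y-z\rangle=r\|g\|,\qquad \varphi(x)\ge\varphi(z)+\langle g,x-z\rangle\quad(x\in Q). \tag{14}
$$

**Algorithm 1: Damped ball acceleration from function values**

1. Choose any $x\in Q$ and set $E=1$.
2. If $E\le\varepsilon/2$, return $x$. Otherwise compute (11), and set $m=\lceil16/\theta\rceil$ and $x_0=v_0=x$.
3. For $t=0,\dots,m-1$:
   - Set $y_t=(1-\theta)x_t+\theta v_t$.
   - Use one round to build the model of Lemma 4.1 at $y_t$, and compute $z_t,g_t$ as in (14).
   - Set $\beta_t=\min\{1,\theta E/(r\|g_t\|)\}$, with $\beta_t=1$ if $g_t=0$.
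   - Set $x_{t+1}=(1-\beta_t)x_t+\beta_tz_t$ and $v_{t+1}=\Pi_Q(v_t-\beta_t\theta g_t/E)$.
4. Replace $x$ by $\sum_{t<m}\beta_tx_t\big/\sum_{t<m}\beta_t$, halve $E$, and go to step 2.

**Theorem 4.2 (An error-tolerant upper bound).** *Under Assumptions 2.1 and 2.2 and condition (12), Algorithm 1 with $\pi=c/d^2$ is $\varepsilon$-accurate for every $Q$ and every $h$. It uses*

$$
N\le C\,(d/q)^{1/3}\alpha^{-2/3}\ \text{ rounds},\qquad T\le Ce^{4q}d^4(M_2/M)^2\ \text{ pairs}.
$$

Appendix B.2 gives the proof. The theorem concerns oracle cost only. We have not optimized the polynomial in $T$, and building the model takes exponential computation.

## 5 Joint tradeoffs in rounds, evaluations and errors

Take $Q=(D/2)\mathbb B$ and $M_2=M$. Let $N_\star$ be the least number of rounds of an $\varepsilon$-accurate method with $T$ pairs, and set $N_\star=\infty$ if there is no such method.

**Corollary 5.1 (The optimal number of rounds).** *Suppose $T\ge d^9$, $n\ge C$ and $n^{-1/2}\le\alpha\le n^{-1/4}$. Put $H=h+\log n$.*

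*(a) Assume $\Delta\le c\,\varepsilon\alpha/\sqrt n$ and $\kappa\le c\,\alpha/\sqrt n$. If also*

$$
\Delta\ge\frac{\varepsilon H}{(\alpha n)^{4/3}}\qquad\text{or}\qquad\kappa\ge\frac{640H}{n}, \tag{15}
$$

*then $N_\star=\Theta(n^{1/3}\alpha^{-2/3})$, with universal constants.*

*(b) If $\Delta\ge54\,\varepsilon\alpha/\sqrt n$, then $N_\star=\infty$.*

Part (b) restates the impossibility result of Dorn et al. (2026) in our notation. Appendix C derives both parts.

### 5.1 Reading the bounds

Consider polynomial $T$ and $h=1$, and ignore logarithms. At accuracy $\alpha=d^{-1/3}$, optimization is possible up to $\Delta/\varepsilon=d^{-5/6}$. Errors of size $\Delta/\varepsilon=d^{-1+a}$ force $d^{(1+a)/2}$ rounds for $0\le a\le1/9$. From $\Delta/\varepsilon=d^{-8/9}$ up to the threshold, the optimal number of rounds is $d^{5/9}$. The earlier lower bound at this accuracy is $d^{1/2}$, and (2) gives the upper bound $d^{7/12}$.

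In general, the interval of absolute errors in Corollary 5.1(a) is nonempty for $\alpha\ge CH^{3/7}n^{-5/14}$. At the smallest such $\alpha$, it gives $N_\star=\Theta(n^{4/7}H^{-2/7})$. The interval of relative errors is nonempty for $\alpha\ge CH/\sqrt n$, where it gives $N_\star=\Theta((n/H)^{2/3})$. Both orders exceed $\sqrt n$ as long as $H=o(n^{1/4})$, so slow drift is enough.

Two cases remain open. For absolute errors and $\alpha$ below $n^{-5/14}$, our bounds do not match, and we do not know whether the term $n\sqrt{\Delta/\varepsilon}$ is sharp. For one fixed error function, and in particular for exact values, our construction does not improve on $\sqrt d$. We have thus shown that the rate of Bubeck et al. (2019) is optimal, in the stated ranges, among methods that tolerate drifting errors. We make no claim about their conjecture for exact oracles.

### AI Use Statement

An AI system produced this paper, including its proofs. The proofs have not been independently checked.

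## A Proofs of the lower bound

We use the normalization of Section 3 and omit the argument $x$ when it is fixed.

### A.1 Proof of Lemma 3.2

*Removing small coordinates.* Each $\mathcal A_\nu$ is a box in an orthonormal basis. Let $S$ be spanned by some of the vectors of that basis. Split $w=w'+w''$ and $a=a'+a''$ along $S\oplus S^\perp$, and put $\bar\varrho=(\|w''\|^2+\varrho_k^2)^{1/2}$. We claim that

$$
w''\in\bar\varrho\,\mathcal A_\nu\quad\Longrightarrow\quad\omega_\nu(w,\varrho_k)=\omega_\nu(w',\bar\varrho). \tag{16}
$$

This is immediate if $\bar\varrho=0$. Otherwise, Cauchy–Schwarz gives

$$
\langle a'',w''\rangle+\varrho_k\sqrt{1-\|a'\|^2-\|a''\|^2}\le\bar\varrho\sqrt{1-\|a'\|^2},
$$

with equality at $a''=\sqrt{1-\|a'\|^2}\,w''/\bar\varrho$. By hypothesis, this choice lies in the box. Both sides of the identity in (16) therefore equal

$$
\max_{a'\in\mathcal A_\nu\cap S}\Bigl\{\langle a',w'\rangle+\bar\varrho\sqrt{1-\|a'\|^2}\Bigr\}.
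$$

*The coordinate wall.* Let $S$ be spanned by the first $i$ coordinate vectors. Then $w'=w^{[i]}$ and $\bar\varrho=\varrho_i$. Flatness gives $w''\in\varrho_i\mathcal A_2$, so $W_2=W_2^{[i]}$.

*The Haar wall.* Let $\mathcal I$ be the family of maximal dyadic intervals in $\{j+1,\dots,k\}$. Their lengths are the terms of the binary expansion of $k-j$, so $|\mathcal I|\le p$. Let $S^\perp$ be spanned by the vectors $\psi_I$ with $I\subset\{j+1,\dots,k\}$. Then $S$ is spanned by the first $j$ coordinate vectors and the vectors $e_I$ with $I\in\mathcal I$. Consequently,

$$
w'=w^{[j]}+\sum_{I\in\mathcal I}\langle w,e_I\rangle e_I,\qquad
\bar\varrho^{\,2}=\varrho_j^2-\sum_{I\in\mathcal I}\langle w,e_I\rangle^2 .
$$

Typicality gives $\bar\varrho^{\,2}\ge(1-p\tau^2/16)\varrho_j^2\ge\varrho_j^2/4$. For $\psi_I\in S^\perp$, it also gives

$$
|\langle w,\psi_I\rangle|\le\sqrt2\,\tau\varrho_j/4\le\tau\bar\varrho .
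$$

Hence (16) applies, and $W_1=\omega_1(w',\bar\varrho)$.

Add the singletons $\{i+1\},\dots,\{j\}$ to $\mathcal I$. The result is a family $\mathcal J$ of at most $\mu$ disjoint dyadic intervals with

$$
w'-w^{[i]}=\sum_{I\in\mathcal J}\langle w,e_I\rangle e_I,\qquad
\varrho_i^2-\bar\varrho^{\,2}=\sum_{I\in\mathcal J}\langle w,e_I\rangle^2 .
$$

By flatness, typicality and $\varrho_j\le\varrho_i$, each coefficient has magnitude at most $\tau\varrho_i/4$. It follows that $0\le\varrho_i-\bar\varrho\le\mu\tau^2\varrho_i/16$. Using (7), we obtain

$$
|W_1-W_1^{[i]}|\le\max_{a\in\mathcal A_1}|\langle a,w'-w^{[i]}\rangle|+(\varrho_i-\bar\varrho)\le\Bigl(\frac34+\frac1{16}\Bigr)\mu\tau^2\varrho_i .\qquad\square
$$

### A.2 Proof of Lemma 3.3

*The optimal value.* At the unit vector $x^\circ$, the chain is at most $-\eta/\sqrt k=-4\varepsilon$. The last condition in (6) says that $\tau\le\gamma/2$. The second term of (8) is therefore $s(\tau-\gamma)\le-4\varepsilon$. The third term equals $-s\gamma=-8\varepsilon$. Hence

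$$
f^\star\le-4\varepsilon. \tag{17}
$$

*The gap at $x$.* Write $\varrho=\varrho_i(x)$. Choosing $a=0$ shows that $W_\nu^{[i]}\ge\varrho$ for both walls. Since $\mu\tau^2\le2k\tau^2\le1/2$, Lemma 3.2 gives

$$
f(x)\ge s(W_1-\gamma)\ge s\varrho/2-8\varepsilon. \tag{18}
$$

Suppose first that $\varrho\le4\gamma$. Flatness gives $|w_l|\le\tau\gamma=b/2$ for $l>i$. The chain term with index $i+1$ is then at least as large as every later one, and

$$
f(x)\ge\eta(-b/2-kb)\ge-2\eta kb=-\varepsilon .
$$

Suppose instead that $\varrho>4\gamma$. Then $s(W_1-\gamma)\ge s\varrho/4>0$. Every chain term with $l>i$ is at most $\eta\tau\varrho/4$, which is at most $s\varrho/4$ by (9).

In both cases $f(x)\ge-\varepsilon$, so (17) gives $f(x)-f^\star\ge3\varepsilon$. Also, in both cases, deleting the chain terms with $l>i+1$ leaves the maximum in (8) unchanged. Lemma 3.2 therefore yields

$$
|f(x)-f^{[i]}(x)|\le s\,|W_1-W_1^{[i]}|\le\mu\tau^2s\varrho. \tag{19}
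$$

*The absolute bound.* If $\varrho\ge\Gamma$, then $W_2=W_2^{[i]}\ge\Gamma$. The inclusion $\mathcal A_1\subset\mathcal A_2$ gives

$$
2W_2-\Gamma\ge W_2\ge\max\{W_1,W_1^{[i]}\}.
$$

The third term then dominates the second in both $f$ and $f^{[i]}$, so $f(x)=f^{[i]}(x)$. If $\varrho<\Gamma$, the right side of (19) is at most $\mu\tau^2s\Gamma$.

*The relative bound.* Inequalities (17) and (18), together with $f(x)-f^\star\ge3\varepsilon$, give

$$
s\varrho\le2[f(x)-f^\star]+8\varepsilon\le5[f(x)-f^\star].
$$

Substituting this in (19) completes the proof. $\square$

### A.3 Proof of Theorem 3.1

*Choice of $k$.* Let $K$ be the minimum in (5), with its last term omitted if $\kappa\ge640H/n$. Fix a small universal constant $c_1$. If $c_1K<2$, the claim follows from $N\ge1$. Otherwise, let $k$ be the largest power of two not exceeding $c_1K$.

Recall that $\varepsilon=2\alpha$ and $\tau^2=64/n$. For sufficiently small $c_1$, the conditions (6) hold, and so does at least one of

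$$
2H\tau^2s\Gamma=1536\,H\varepsilon\tau^4k^2\le\Delta,\qquad 10H\tau^2\le\kappa. \tag{20}
$$

It suffices to show that a method with $N\le k-1$ rounds is not $\varepsilon$-accurate.

*The errors.* Consider round $j+1$, where $0\le j<N$, and put $j_0=h\lfloor j/h\rfloor$. Let $\iota(x)$ be the least $i\in\{j_0,\dots,k-1\}$ for which $x$ is $i$-flat. Define $\delta_{j+1}(x)$ as $f^{[\iota(x)]}(x)-f(x)$, clipped to the interval allowed by (4). Set $\delta_{j+1}(x)=0$ if no such $i$ exists.

This Borel function depends only on $u_1,\dots,u_k$ and $j_0$. It therefore satisfies Assumption 2.2.

If $x$ is $j$-typical, then $\iota(x)\le j$. Since $p\le\log_2n\le2\log n$, we have

$$
p+j-\iota(x)\le p+h-1\le2H .
$$

By Lemma 3.3 and (20), no clipping occurs at $x$. The oracle returns $f^{[\iota(x)]}(x)$.

*A simulated run.* Let $\iota'(x)$ be the least $i\in\{j_0,\dots,j\}$ such that

$$
|w_l(x)|\le\tau\varrho_i(x)/4\qquad\text{for all }i<l\le j .
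$$

The index $i=j$ always qualifies. Run the method with the same random seed, but answer each query $x$ in round $j+1$ by $f^{[\iota'(x)]}(x)$. This answer function depends only on $u_1,\dots,u_{j+1}$. By induction, the simulated queries in round $j+1$ depend only on the seed and $u_1,\dots,u_j$. The simulated output depends only on the seed and $u_1,\dots,u_N$.

If $x$ is $j$-typical, then $|w_l(x)|\le\tau\varrho_j(x)/4\le\tau\varrho_i(x)/4$ whenever $i\le j<l$. Hence $\iota'(x)=\iota(x)$.

Let $\mathcal G$ be the event that, for each $j$, all simulated queries in round $j+1$ are $j$-typical, and that the simulated output is $N$-typical. On $\mathcal G$, induction over the rounds shows that the actual and simulated runs coincide. Lemma 3.3 with $i=j=N$ then gives $f(\widehat x)-f^\star\ge3\varepsilon$.

*Probability of $\mathcal G$.* Draw $(u_1,\dots,u_k)$ uniformly among orthonormal frames, independently of the seed. Condition on the seed and $u_1,\dots,u_j$. For a dyadic interval $I\subset\{j+1,\dots,k\}$, the vector $|I|^{-1/2}\sum_{l\in I}u_l$ is uniform on the unit sphere of a subspace of dimension $d-j\ge d/2$.

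A uniform unit vector $U\in\mathbb R^{d'}$ satisfies

$$
\mathbb P(|\langle U,e\rangle|>\lambda)\le2e^{-d'\lambda^2/2}
$$

for each unit vector $e$ and each $0\le\lambda<1$ (Ball, 1997, Lemma 2.2). A given simulated point thus violates the typicality condition for $I$ with conditional probability at most

$$
2e^{-d\tau^2/64}=\frac{2}{18dT}.
$$

There are fewer than $2k\le d$ intervals and at most $2T+1\le3T$ points. Therefore $\mathbb P(\mathcal G)\ge2/3$.

The output is feasible, so its gap is always nonnegative. Its expected gap, averaged over the frame, is at least $2\varepsilon$. Some fixed frame attains this bound, and the method is not $\varepsilon$-accurate. Every $\varepsilon$-accurate method consequently has $N\ge k\ge c_1K/2$. $\square$

## B Proofs of the upper bound

We use the normalization $M=D=1$ of Section 4.

### B.1 Proof of Lemma 4.1

Query independent pairs $(y+\sigma Z,\,y)$, and let $Y$ be the observed difference. For $x=y+\sigma a$ with $\|a\|\le2\sqrt q$, put

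$$
X_a=Y\exp\bigl(\langle a,Z\rangle-\|a\|^2/2\bigr).
$$

Relative to $\mathcal N(0,I)$, the exponential factor is the density of $\mathcal N(a,I)$. Its square is $e^{\|a\|^2}$ times the density of $\mathcal N(2a,I)$. Under either shifted law,

$$
\sigma^2\,\mathbb E\|Z\|^2\le\sigma^2(d+16q)\le E^2 .
$$

By (4) and the hypothesis on $y$, the errors change $Y$ by at most $2\Delta+\kappa(12E+\sigma\|Z\|)$. Assumption 2.1 now gives

$$
\bigl|\mathbb EX_a-[f_\sigma(x)-f(y)]\bigr|\le2\Delta+13\kappa E,\qquad
\mathbb EX_a^2\le Ce^{4q}M_2^2E^2 .
$$

Since $\varepsilon<2E$, condition (12) bounds the bias by $34cE^2\sqrt{q/d}$. For $c\le2^{-19}$, this is at most $\zeta/8$.

Take a $(\zeta/4)$-net of $y+2r\mathbb B$ with at most $(1+1024/E)^d$ points. Because $E\ge1/(2\sqrt d)$, the logarithm of its size is $O(d\log(2d))$. Also $r\ge1/(32d)$, so $E^2/\zeta^2=O(d^2)$.

Divide the pairs into blocks of size $\lceil Ce^{4q}M_2^2d^2\rceil$. By Chebyshev's inequality, a block mean of $X_a$ lies within $\zeta/8$ of $\mathbb EX_a$ with probability at least $3/4$. Take the median of $O(d\log(2d)+\log(1/\pi))$ block means. Hoeffding's inequality and a union bound show that, with probability at least $1-\pi$, the medians lie within $\zeta/4$ of $f_\sigma(x)-f(y)$ at all net points.

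Choose a convex $1$-Lipschitz function $\varphi$ that is within $\zeta/4$ of these medians on the net. If none exists, put $\varphi=0$. On the event just described, $f_\sigma-f(y)$ is a candidate. Any candidate differs from it by at most $\zeta/2$ on the net, and hence by at most $\zeta$ on the ball. $\square$

### B.2 Proof of Theorem 4.2

Fix a minimizer $x^\star$ and a phase that starts with $f(x_0)-f^\star\le E$. We have $r\le\theta\le E\le1$. The middle inequality holds because $\theta^3=E^2q/(256d)$ and $E>\varepsilon/2\ge q/(2d)$. Define

$$
e_t=f_\sigma(x_t)-f^\star\ge0,\qquad P_t=e_t+\frac E2\|v_t-x^\star\|^2 .
$$

Then $P_0\le2E$.

*One iteration.* Assume that (13) holds at $y_t$. Put $\bar x=(1-\theta)x_t+\theta x^\star$, so that $\|\bar x-z_t\|\le\theta+r\le2\theta$. The point

$$
x'=z_t+\frac r{2\theta}(\bar x-z_t)
$$

lies in $Q\cap(y_t+2r\mathbb B)$. Convexity, (13) and (14) give

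$$
\frac r{2\theta}\bigl[f_\sigma(\bar x)-f_\sigma(z_t)\bigr]\ge f_\sigma(x')-f_\sigma(z_t)\ge\frac r{2\theta}\langle g_t,\bar x-z_t\rangle-2\zeta .
$$

We have $z_t-\bar x=(z_t-y_t)+\theta(v_t-x^\star)$ and $4\theta\zeta/r=\theta E/16$. Convexity also gives $f_\sigma(\bar x)-f^\star\le(1-\theta)e_t+\theta E/16$. Combining these facts with (14) yields

$$
f_\sigma(z_t)-f^\star\le(1-\theta)e_t-r\|g_t\|+\theta\langle g_t,v_t-x^\star\rangle+\frac{\theta E}8 .
$$

By convexity along the segment from $x_t$ to $z_t$,

$$
e_{t+1}\le e_t-\beta_t\theta e_t-\beta_tr\|g_t\|+\beta_t\theta\langle g_t,v_t-x^\star\rangle+\frac{\beta_t\theta E}8 . \tag{21}
$$

Projection is nonexpansive, so

$$
\frac E2\|v_{t+1}-x^\star\|^2\le\frac E2\|v_t-x^\star\|^2-\beta_t\theta\langle g_t,v_t-x^\star\rangle+\frac{\beta_t^2\theta^2\|g_t\|^2}{2E}. \tag{22}
$$

Since $\beta_t\|g_t\|\le\theta E/r$ and $\theta^3=r^2$, the last term is at most $\beta_tr\|g_t\|/2$. Adding (21) and (22) gives

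$$
P_{t+1}\le P_t-\beta_t\theta e_t-\frac{\beta_tr\|g_t\|}2+\frac{\beta_t\theta E}8 . \tag{23}
$$

*Validity of the models.* Suppose all earlier models in the phase satisfy (13). Since $m\theta\le17$, inequality (23) gives $P_t\le2E+17E/8\le5E$. Hence

$$
f(y_t)-f^\star\le e_t+\theta\le6E .
$$

Lemma 4.1 therefore applies in the next round, conditionally on the past.

*One phase.* Suppose every model in the phase satisfies (13). Put $B=\sum_{t<m}\beta_t$, and let $m'$ count the iterations with $\beta_t<1$. In each of these iterations, $\beta_tr\|g_t\|=\theta E$. Summing (23) gives

$$
\theta\sum_{t<m}\beta_te_t+\frac{m'\theta E}2\le2E+\frac{B\theta E}8 .
$$

It follows that $m'\le4/\theta+B/4\le m/2$, and so $B\ge m/2\ge8/\theta$. The weighted average in step 4 has gap at most

$$
\frac1B\sum_{t<m}\beta_te_t\le\frac{2E}{\theta B}+\frac E8\le\frac{3E}8<\frac E2 .
$$

This is the hypothesis for the next phase. It holds initially because $M=D=1$.

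*Resources and expected error.* The total number of rounds is bounded by a geometric sum:

$$
N\le\sum_{E=2^{-i}>\varepsilon/2}17\left(\frac{16\sqrt{d/q}}{E}\right)^{2/3}\le C(d/q)^{1/3}\varepsilon^{-2/3}\le Cd^{2/3}.
$$

With $\pi=c/d^2$ and $c$ small, the probability that some model fails is at most $N\pi\le\varepsilon/2$. If no model fails, the output has gap at most $\varepsilon/2$. In any case, its gap is at most $1$. The expected gap is therefore at most $\varepsilon$.

Finally, Lemma 4.1 bounds the number of pairs by

$$
CNe^{4q}M_2^2d^3\log(2d)\le Ce^{4q}M_2^2d^4 .\qquad\square
$$

## C Proof of Corollary 5.1

*Part (a), lower bound.* For $n^{-1/2}\le\alpha\le n^{-1/4}$, the second term in (5) is no larger than the first or the third. The first alternative in (15) makes it no larger than the fourth. The second alternative removes the fourth term. Theorem 3.1 thus gives $N_\star\ge c\,n^{1/3}\alpha^{-2/3}$.

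*Part (a), upper bound.* Take $q=(\log T)/8$. Since $T\ge d^9$ and $d\ge n\ge C$, we have $1\le q\le d$ and $n\le d/q\le16n$. Condition (12) holds once the constant $c$ in the corollary is small enough. By Theorem 4.2, Algorithm 1 uses $O(n^{1/3}\alpha^{-2/3})$ rounds and $O(d^4\sqrt T)$ pairs. The number of pairs is at most $T$ when $d$ is large enough.

*Part (b).* Put $R=D/2$ and $\ell_T=\log(8(2T+1))$. We use the corollary "Noise at a fixed pair budget" of Dorn et al. (2026). It assumes $d\ge8\ell_T$, $\varepsilon\le MR/8$ and

$$
\Delta\ge\frac{8\varepsilon\ell_T}{d}+\frac{16\sqrt2\,\varepsilon^2\sqrt{\ell_T}}{MR\sqrt d}. \tag{24}
$$

Its conclusion is that every randomized method with $T$ pairs has expected gap at least $3\varepsilon/2$ on some instance over $R\mathbb B$. That instance has a globally convex $M$-Lipschitz objective, deterministic samples and a single error function, so it is admissible for every $h$ and $\kappa$.

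In our setting, $\ell_T/d\le1/n$. The first two hypotheses hold because $n\ge C$ and $\alpha\le n^{-1/4}$. Since $\alpha\ge n^{-1/2}$, the right side of (24) is at most

$$
(8+32\sqrt2)\,\varepsilon\alpha/\sqrt n<54\,\varepsilon\alpha/\sqrt n .\qquad\square
$$
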